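# A Short Proof and a Correction of the Fixpoint Characterization of Three-Valued Disjunctive Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF (minimal knowledge and negation as failure) places an ontology and a logic program under a single semantics. For ground disjunctive rules, Killen and You characterize the three-valued models through head-cuts, which are normal programs obtained by selecting head atoms. A partition of the modal atoms is induced by a model exactly when it is saturated, it has an admissible head-cut, and every admissible head-cut derives all of its non-false atoms. In this work, we give a short proof of this characterization that uses only the definitions and the Knaster–Tarski theorem. The published statement is phrased for an arbitrary interpretation pair inducing the partition, and in that form its "if" direction is false. We prove the exact version, which adds the necessary condition that the pair consists of all first-order models of the partition's objective knowledge. No further restriction is placed on the knowledge base.

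## 1 Introduction

The logic of minimal knowledge and negation as failure is due to Lifschitz [10]. Motik and Rosati [12] used it to join description logic ontologies with nonmonotonic rules, and Knorr et al. [9] gave the resulting hybrid knowledge bases a three-valued semantics. Its models are pairs of sets of first-order interpretations, so one prefers to describe them by partitions of the program's modal atoms into true, undefined, and false. Liu and You [11] provide such a description for normal knowledge bases.

For disjunctive knowledge bases, Killen and You select one head atom from each relevant rule and compute a least fixpoint for every such selection, or *head-cut*. They treat two-valued models in [4] and three-valued models in [5, Theorem 4.1]. The question we take up is how directly the three-valued theorem can be proved.

We give a proof, for all ground disjunctive knowledge bases, in which each direction works with one head-cut and one set of atoms. The statement needs one correction. As printed, it asserts that *every* interpretation pair whose partition passes the fixpoint test is a model, and Example 1 refutes this. Theorem 4.1 below contains the printed "only if" direction and determines exactly the pairs for which the "if" direction holds. Corollary 4.2 is the statement about partitions that Killen and You give after their theorem and use in their examples. It holds unchanged.

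Section 2 explains the idea of the proof and Section 3 fixes notation. Section 4 contains the theorem and its proof. Section 5 compares the argument with earlier work, and Section 6 closes with a discussion.

## 2 Motivation

Let $T$ be the set of true atoms and $P\supseteq T$ the set of non-false atoms. The semantics asks whether some smaller *pair* $(X,Y)$ satisfies the rules and is closed under the ontology. The fixpoint test instead computes a single *set* $S\subseteq P$. This set need not be closed under the ontology, and its computation ignores some rules whose bodies are undefined. The difficulty lies in passing between pairs and sets.

To pass from a set to pairs, we apply minimality first to $(S\cap T,P)$, which gives $T\subseteq S$. Both defects of $S$ concern only atoms of $T$, so both disappear, and minimality then applies to $(T,S)$.

To pass from a pair to a set, we take $S=X\cup(Y\setminus T)$. This set detects a loss in either component, and it is a prefixpoint of the operator for a suitable head-cut.

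## 3 Preliminaries

We use the semantics of Knorr et al. [9] as formulated in [5]. First-order interpretations obey the standard name assumption [12], and entailment and consistency refer to these interpretations. As in [5], rules are assumed to be ground.

A *disjunctive hybrid MKNF knowledge base* $\mathcal K=(\mathcal O,\Pi)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a set $\Pi$ of rules $r$ of the form

$$\mathbf K h_1,\dots,\mathbf K h_i\leftarrow \mathbf K p_1,\dots,\mathbf K p_j,\ \mathbf{not}\,n_1,\dots,\mathbf{not}\,n_k .$$

We write $head(r)$, $body^+(r)$ and $body^-(r)$ for $\{\mathbf Kh_1,\dots,\mathbf Kh_i\}$, $\{\mathbf Kp_1,\dots,\mathbf Kp_j\}$ and $\{\mathbf Kn_1,\dots,\mathbf Kn_k\}$. The union of these sets over all rules is $\mathsf{KA}(\mathcal K)$. The formula $\pi(r)$ is the implication from the conjunction of the body to the disjunction of the head, and $\pi(\mathcal K)=\mathbf K\pi(\mathcal O)\land\bigwedge_{r\in\Pi}\pi(r)$.

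An *MKNF interpretation* is a pair $(M,N)$ of sets of first-order interpretations with $\emptyset\ne N\subseteq M$. Given two such pairs, a structure $(I,\langle M',N'\rangle,\langle M,N\rangle)$ assigns the values $\mathbf f<\mathbf u<\mathbf t$ as follows, where $\phi$ is a first-order sentence.

- $\mathbf K\phi$ is $\mathbf t$ if $\phi$ holds throughout $M'$, is $\mathbf f$ if $\phi$ fails somewhere in $N'$, and is $\mathbf u$ otherwise.
- $\mathbf{not}\,\phi$ is $\mathbf t$ if $\phi$ fails somewhere in $N$, is $\mathbf f$ if $\phi$ holds throughout $M$, and is $\mathbf u$ otherwise.
- Conjunction is minimum and disjunction is maximum. An implication is $\mathbf t$ if its conclusion has at least the value of its premise, and is $\mathbf f$ otherwise.

These clauses determine the value of $\pi(\mathcal K)$, which does not depend on $I$. When that value is $\mathbf t$, we say that $(M',N')$ *satisfies $\mathcal K$ relative to* $(M,N)$.

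**Definition 3.1** ([5, Definition 3.1]). An MKNF interpretation $(M,N)$ is a *(three-valued) MKNF model* of $\mathcal K$ if it satisfies $\mathcal K$ relative to itself, and no other MKNF interpretation $(M',N')$ with $M'\supseteq M$ and $N'\supseteq N$ satisfies $\mathcal K$ relative to $(M,N)$.

The *objective knowledge* of $S\subseteq\mathsf{KA}(\mathcal K)$ is $\mathsf{OB}_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup\{a\mid\mathbf Ka\in S\}$. For such an $S$ and a set $W$ of first-order interpretations, let

$$
\begin{aligned}
\mathrm{mod}(S)&=\{I\mid I\models\mathsf{OB}_{\mathcal O,S}\},\\
\mathrm{kn}(W)&=\{\mathbf Ka\in\mathsf{KA}(\mathcal K)\mid I\models a\text{ for all }I\in W\},\\
\mathrm{cl}(S)&=\mathrm{kn}(\mathrm{mod}(S))=\{\mathbf Ka\in\mathsf{KA}(\mathcal K)\mid\mathsf{OB}_{\mathcal O,S}\models a\}.
\end{aligned}
$$

The maps $\mathrm{mod}$ and $\mathrm{kn}$ reverse inclusions, so $\mathrm{cl}$ is monotone. Also $S\subseteq\mathrm{cl}(S)$, and we call $S$ *closed* if equality holds. The set $\mathrm{mod}(\emptyset)$ consists of the models of the ontology, and

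$$\text{if } W\subseteq\mathrm{mod}(\emptyset),\text{ then } W\subseteq\mathrm{mod}(\mathrm{kn}(W))\text{ and }\mathrm{kn}(W)\text{ is closed.}\tag{1}$$

The inclusion holds by definition, and applying $\mathrm{kn}$ to it gives closedness.

A *partition* is a pair $(T,P)$ with $T\subseteq P\subseteq\mathsf{KA}(\mathcal K)$. An MKNF interpretation $(M,N)$ *induces* the partition formed by its true and its non-false $\mathbf K$-atoms, that is, $(\mathrm{kn}(M),\mathrm{kn}(N))$.

The only external result we use is the Knaster–Tarski theorem [13]: a monotone operator $Q$ on a power set has a least fixpoint $\mathbf{lfp}\,Q$, and $\mathbf{lfp}\,Q\subseteq S$ whenever $Q(S)\subseteq S$.

## 4 A Short Proof of the Characterization

Fix $\mathcal K=(\mathcal O,\Pi)$. We begin by expressing satisfaction through reducts in the style of Gelfond and Lifschitz [2].

**Definition 4.1.** For $S,Z\subseteq\mathsf{KA}(\mathcal K)$, let $\Pi^Z=\{r\in\Pi\mid body^-(r)\cap Z=\emptyset\}$. We write $S\models\Pi^Z$ if $head(r)$ meets $S$ for every $r\in\Pi^Z$ with $body^+(r)\subseteq S$.

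**Lemma 4.1.** *Let the MKNF interpretations $(M,N)$ and $(M',N')$ induce $(T,P)$ and $(X,Y)$ respectively. Then $(M',N')$ satisfies $\mathcal K$ relative to $(M,N)$ if and only if*

$$M'\subseteq\mathrm{mod}(\emptyset),\qquad X\models\Pi^P,\qquad Y\models\Pi^T.$$

*Proof.* The first condition says that $\mathbf K\pi(\mathcal O)$ is $\mathbf t$. Within a rule, $\mathbf Ka$ is $\mathbf t$ iff $\mathbf Ka\in X$, and is at least $\mathbf u$ iff $\mathbf Ka\in Y$. Likewise $\mathbf{not}\,a$ is $\mathbf t$ iff $\mathbf Ka\notin P$, and is at least $\mathbf u$ iff $\mathbf Ka\notin T$. All rules are $\mathbf t$ iff, for both $v=\mathbf t$ and $v=\mathbf u$, every rule whose body is at least $v$ has a head that is at least $v$. For $v=\mathbf t$ this reads $X\models\Pi^P$, and for $v=\mathbf u$ it reads $Y\models\Pi^T$. ∎

Next we recall the objects in the characterization. Given a partition $(T,P)$, the body of $r$ is *true* if $r\in\Pi^P$ and $body^+(r)\subseteq T$. It is *non-false* if $r\in\Pi^T$ and $body^+(r)\subseteq P$. A true body is non-false. Let

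$$
\begin{aligned}
\Pi_{\mathbf t}&=\{r\in\Pi\mid\text{the body of $r$ is true}\},\\
\Pi_{\mathbf u}&=\{r\in\Pi\setminus\Pi_{\mathbf t}\mid\text{the body of $r$ is non-false and }head(r)\cap T=\emptyset\}.
\end{aligned}
$$

**Definition 4.2** (Killen and You [5, Definitions 4.1–4.4]). A partition $(T,P)$ is *saturated* if $T$ and $P$ are closed and $\mathrm{mod}(P)\ne\emptyset$.

A *head-cut* is a set $R$ of pairs $(r,\mathbf Kh)$ with $r\in\Pi$ and $\mathbf Kh\in head(r)$, containing at most one pair for each rule. We say that $R$ *selects* $\mathbf Kh$ for $r$.

For a saturated $(T,P)$, the set $H=H^{(T,P)}_{\mathcal K}$ of *admissible* head-cuts consists of all those that select an atom of $T$ for each rule in $\Pi_{\mathbf t}$, an atom of $P\setminus T$ for each rule in $\Pi_{\mathbf u}$, and nothing else. For $R\in H$, the operator $Q^R=Q^R_{(T,P)}$ on subsets of $\mathsf{KA}(\mathcal K)$ is

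$$Q^R(S)=\{\mathbf Kh\mid(r,\mathbf Kh)\in R,\ body^+(r)\subseteq S\}\ \cup\ \big(\mathrm{cl}(S\cap T)\cap T\big)\ \cup\ \big(\mathrm{cl}(S)\cap(P\setminus T)\big).\tag{2}$$

Only the notation differs from [5]. Condition (i) of Definition 4.3 there says that the rules occurring in $R$ are those of $\Pi_{\mathbf t}\cup\Pi_{\mathbf u}$, and condition (ii) says where the selected atoms lie. The operator $Q^R$ is monotone, and all of its values are subsets of $P$.

**Lemma 4.2.** *For a saturated partition $(T,P)$, we have $H\ne\emptyset$ if and only if $T\models\Pi^P$ and $P\models\Pi^T$.*

*Proof.* Heads of rules in $\Pi_{\mathbf u}$ miss $T$. So $H\neq\emptyset$ iff every head in $\Pi_{\mathbf t}$ meets $T$ and every head in $\Pi_{\mathbf u}$ meets $P$. The first requirement is $T\models\Pi^P$. When it holds, every rule outside $\Pi_{\mathbf u}$ with a non-false body has a head meeting $T\subseteq P$, so the second requirement is equivalent to $P\models\Pi^T$. ∎

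We can now state and prove the characterization.

**Theorem 4.1.** *Let $\mathcal K$ be a ground disjunctive hybrid MKNF knowledge base, and let $(T,P)$ be the partition induced by an MKNF interpretation $(M,N)$. Then $(M,N)$ is a three-valued MKNF model of $\mathcal K$ if and only if*

- **(a)** *$(M,N)=(\mathrm{mod}(T),\mathrm{mod}(P))$, and*
- **(b)** *$(T,P)$ is saturated, $H\ne\emptyset$, and $\mathbf{lfp}\,Q^R=P$ for every $R\in H$.*

*Proof.* ($\Rightarrow$) By Lemma 4.1, we have $N\subseteq M\subseteq\mathrm{mod}(\emptyset)$, $T\models\Pi^P$ and $P\models\Pi^T$. By (1), $T$ and $P$ are closed, $M\subseteq\mathrm{mod}(T)$, and $\emptyset\ne N\subseteq\mathrm{mod}(P)$. Hence $(T,P)$ is saturated, and $H\ne\emptyset$ by Lemma 4.2. We use minimality in the following form.

> $(\ast)$ Let $X\subseteq Y$ be closed sets with $X\subseteq T$, $Y\subseteq P$, $X\models\Pi^P$ and $Y\models\Pi^T$. Then $(\mathrm{mod}(X),\mathrm{mod}(Y))=(M,N)$ and $(X,Y)=(T,P)$.

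Indeed, $\mathrm{mod}(X)\supseteq M$ and $\mathrm{mod}(X)\supseteq\mathrm{mod}(Y)\supseteq N\neq\emptyset$, so $(\mathrm{mod}(X),\mathrm{mod}(Y))$ is an MKNF interpretation. It induces $(X,Y)$ because both sets are closed. By Lemma 4.1 it satisfies $\mathcal K$ relative to $(M,N)$, so by Definition 3.1 it equals $(M,N)$. The induced partitions then agree as well.

Applying $(\ast)$ to $(T,P)$ gives (a). Now let $R\in H$ and $S=\mathbf{lfp}\,Q^R$, so that $S=Q^R(S)\subseteq P$.

*Step 1: $T\subseteq S$.* We have $\mathrm{cl}(S\cap T)\subseteq\mathrm{cl}(T)=T$, so the second term of (2) gives $\mathrm{cl}(S\cap T)\subseteq S$. Thus $S\cap T$ is closed. If $r\in\Pi^P$ and $body^+(r)\subseteq S\cap T$, then $r\in\Pi_{\mathbf t}$, and the atom selected for $r$ lies in $T$ and in $Q^R(S)=S$. Thus $S\cap T\models\Pi^P$. Applying $(\ast)$ to $(S\cap T,P)$ gives $T\subseteq S$.

*Step 2: $S=P$.* We have $\mathrm{cl}(S)\subseteq\mathrm{cl}(P)=P$, so the third term of (2) gives $\mathrm{cl}(S)\setminus T\subseteq S$. Since $T\subseteq S$, the set $S$ is closed. Let $r\in\Pi^T$ with $body^+(r)\subseteq S$. Its body is non-false. So either $head(r)$ meets $T\subseteq S$, or $r\in\Pi_{\mathbf t}\cup\Pi_{\mathbf u}$ and its selected atom lies in $Q^R(S)=S$. Thus $S\models\Pi^T$. Applying $(\ast)$ to $(T,S)$ gives $S=P$.

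($\Leftarrow$) By (a), $M\subseteq\mathrm{mod}(\emptyset)$. Since $H\neq\emptyset$, Lemmas 4.2 and 4.1 show that $(M,N)$ satisfies $\mathcal K$ relative to itself.

Let $(M',N')$ be an MKNF interpretation with $M'\supseteq M$ and $N'\supseteq N$ that satisfies $\mathcal K$ relative to $(M,N)$. The partition $(X,Y)$ it induces has $X\subseteq T$ and $Y\subseteq P$. By Lemma 4.1 and (1), $X\models\Pi^P$, $Y\models\Pi^T$, and both sets are closed. Put

$$S=X\cup(Y\setminus T),\qquad\text{so that}\qquad S\cap T=X\quad\text{and}\quad S\subseteq Y.$$

Take any member of $H$, and select anew for each of its rules $r$ with $body^+(r)\subseteq S$, as follows.

- If $r\in\Pi_{\mathbf t}$, then $r\in\Pi^P$ and $body^+(r)\subseteq S\cap T=X$, so $head(r)$ meets $X$. Select a head atom in $X\subseteq T$.
- If $r\in\Pi_{\mathbf u}$, then $r\in\Pi^T$ and $body^+(r)\subseteq Y$, so $head(r)$ meets $Y$. It misses $T$, so we can select a head atom in $Y\setminus T\subseteq P\setminus T$.

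The result is a head-cut $R\in H$ with $Q^R(S)\subseteq S$. Indeed, the first term of (2) lies in $S$ by our selection, the second lies in $\mathrm{cl}(X)=X$, and the third lies in $\mathrm{cl}(Y)\setminus T=Y\setminus T$.

Therefore $P=\mathbf{lfp}\,Q^R\subseteq S$, which gives $T\subseteq S\cap T=X$ and $P\subseteq Y$. By (1) and (a),

$$M'\subseteq\mathrm{mod}(X)\subseteq\mathrm{mod}(T)=M,\qquad N'\subseteq\mathrm{mod}(Y)\subseteq\mathrm{mod}(P)=N.$$

So $(M',N')=(M,N)$, and $(M,N)$ is an MKNF model. ∎

The statement printed in [5] has condition (b) alone. The following example shows that (a) cannot be left out.

**Example 1.** Let $\mathcal O=\emptyset$, and let $\Pi$ consist of

$$1:\ \mathbf Ka\leftarrow\mathbf Ka\qquad\qquad 2:\ \mathbf Kb\leftarrow\mathbf Kb.$$

Let $W=\{I\mid I\models a\lor b\}$. Neither $a$ nor $b$ holds throughout $W$, so $(W,W)$ induces the saturated partition $(\emptyset,\emptyset)$. The only admissible head-cut is the empty one, and its least fixpoint is $\emptyset=P$. Thus (b) holds. However, the set $U$ of all first-order interpretations properly contains $W$, and $(U,U)$ satisfies $\mathcal K$ relative to $(W,W)$. So $(W,W)$ is not an MKNF model.

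The next example follows both constructions of the proof on a partition that fails the test.

**Example 2.** Let $\pi(\mathcal O)=(c\supset b)$, and let $\Pi$ consist of

$$1:\ \mathbf Ka,\mathbf Kb\leftarrow\qquad\qquad 2:\ \mathbf Kc\leftarrow\mathbf{not}\,c.$$

Take $T=\{\mathbf Ka,\mathbf Kb\}$ and $P=\{\mathbf Ka,\mathbf Kb,\mathbf Kc\}$. The admissible head-cut $\{(1,\mathbf Ka),(2,\mathbf Kc)\}$ has the least fixpoint $S=\{\mathbf Ka,\mathbf Kc\}$. This set is not closed, but $S\cap T$ is. Step 1 produces the smaller pair $(X,Y)=(\{\mathbf Ka\},P)$, which shows that no model induces $(T,P)$.

In the other direction, neither component of this pair would serve as the set in the proof: $X$ is not a prefixpoint, and $Y$ is all of $P$. The set $X\cup(Y\setminus T)$ recovers $S$.

When we ask only which partitions come from models, condition (a) is no longer needed.

**Corollary 4.2.** *Let $\mathcal K$ be a ground disjunctive hybrid MKNF knowledge base. A partition $(T,P)$ is induced by a three-valued MKNF model of $\mathcal K$ if and only if it satisfies* (b). *That model is then unique and equals $(\mathrm{mod}(T),\mathrm{mod}(P))$.*

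*Proof.* Necessity and uniqueness are part of Theorem 4.1. If (b) holds, saturation makes $(\mathrm{mod}(T),\mathrm{mod}(P))$ an MKNF interpretation that induces $(T,P)$. It is a model by Theorem 4.1. ∎

## 5 Relationship with Earlier Work

The characterization, the set $H$, and the operator $Q^R$ are due to Killen and You [5], who build on their two-valued result [4]. Our Lemma 4.2 is a reduct form of their Lemma 4.1. The idea of selecting head atoms that survive in a smaller interpretation also comes from their proof.

For the "only if" direction, they enlarge $R$ to a second head-cut $R'$ by restoring the omitted rules with undefined bodies. They assemble a pair from the least fixpoints of $Q^R$ and $Q^{R'}$, and then evaluate three classes of rules in the three-valued semantics. Proving $T\subseteq S$ first makes this construction unnecessary, because each of the restored rules has a head atom in $T$ and is therefore already satisfied by $S$.

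For the "if" direction, they separate the cases $M'\ne M$ and $M'=M$. In the first they describe a head-cut with a prescribed least fixpoint, and for the second they indicate a similar construction. The set $X\cup(Y\setminus T)$ covers both cases, and the inclusion $Q^R(S)\subseteq S$ replaces any argument about what the operator derives. Their argument also needs $M$ to satisfy the ontology and a strictly larger pair to induce a different partition. Condition (a) supplies both facts.

Several other ingredients are known, although we have proved what we use. The representation (a) of a model by its objective knowledge goes back to Motik and Rosati [12] and Knorr et al. [9], and it underlies the stable partitions of Liu and You [11]. Kinahan et al. [8, Lemma 1] state a two-valued counterpart of observation (1). Minimizing the lower and upper bounds separately is the pattern of stable revision in approximation fixpoint theory [1], which Heyninck et al. [3] extend to disjunctive programs.

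Killen and You [6] and Killen et al. [7] develop further versions of that theory for nondeterministic reasoning, and the latter work captures the partial stable models of disjunctive programs. Our argument needs none of these frameworks. We know of no later proof of the theorem about $H$ and $Q^R$, so our detailed comparison is with [5] only.

## 6 Discussion

We have derived the head-cut characterization for ground disjunctive knowledge bases from two reducts and one closure operator. The only change to the published theorem is condition (a), which every model satisfies and which does not affect the test on partitions.

The proof also covers the original definition of Knorr et al. [9], which compares a pair having $M=N$ only with pairs having $M'=N'$. The "if" direction carries over because fewer pairs must be excluded. In the "only if" direction, nothing changes unless $M=N$. In that case $T=P$, the two reducts coincide, and $(\ast)$ remains available whenever $X=Y$. Applying it to $(T,T)$ gives (a). The checks in Step 1 show that $S=S\cap T$ is closed and satisfies the reduct, so applying $(\ast)$ to $(S,S)$ gives $S=P$. Theorem 4.1 and Corollary 4.2 therefore hold under either definition.

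## References

[1] M. Denecker, V. Marek & M. Truszczyński (2000): *Approximations, Stable Operators, Well-Founded Fixpoints and Applications in Nonmonotonic Reasoning*. In: Logic-Based Artificial Intelligence, Kluwer, pp. 127–144.

[2] M. Gelfond & V. Lifschitz (1991): *Classical Negation in Logic Programs and Disjunctive Databases*. New Generation Computing 9, pp. 365–385.

[3] J. Heyninck, O. Arieli & B. Bogaerts (2022): *Non-Deterministic Approximation Fixpoint Theory and Its Application in Disjunctive Logic Programming*. arXiv:2211.17262.

[4] S. Killen & J.-H. You (2021): *Fixpoint Characterizations of Disjunctive Hybrid MKNF Knowledge Bases*. In: ICLP 2021 Workshops (ASPOCP), CEUR Workshop Proceedings.

[5] S. Killen & J.-H. You (2022): *A Fixpoint Characterization of Three-Valued Disjunctive Hybrid MKNF Knowledge Bases*. In: ICLP 2022, EPTCS 364. arXiv:2208.03087.

[6] S. Killen & J.-H. You (2024): *Adapting Approximation Fixpoint Theory to Nondeterministic Hybrid Reasoning*. In: ICLP 2024 Workshops (ASPOCP), CEUR Workshop Proceedings 3799.

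[7] S. Killen, J.-H. You & J. Heyninck (2025): *An Alternative Theory of Stable Revision for Nondeterministic Approximation Fixpoint Theory and the Relationships*. In: AAAI 2025. doi:10.1609/aaai.v39i14.33648.

[8] R. Kinahan, S. Killen, K. Wan & J.-H. You (2024): *On the Foundations of Conflict-Driven Solving for Hybrid MKNF Knowledge Bases*. Theory and Practice of Logic Programming. arXiv:2408.09626.

[9] M. Knorr, J. J. Alferes & P. Hitzler (2011): *Local Closed World Reasoning with Description Logics under the Well-Founded Semantics*. Artificial Intelligence 175, pp. 1528–1554.

[10] V. Lifschitz (1991): *Nonmonotonic Databases and Epistemic Queries*. In: IJCAI 1991, pp. 381–386.

[11] F. Liu & J.-H. You (2017): *Three-Valued Semantics for Hybrid MKNF Knowledge Bases Revisited*. Artificial Intelligence 252, pp. 123–138.

[12] B. Motik & R. Rosati (2010): *Reconciling Description Logics and Rules*. Journal of the ACM 57(5), Article 30.

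[13] A. Tarski (1955): *A Lattice-Theoretical Fixpoint Theorem and Its Applications*. Pacific Journal of Mathematics 5, pp. 285–309.
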